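# Dimension Limits of MM Bridge Regression: Sharp Thresholds for Gaussian Designs, with and without Screening

Claude

*Autonomous unpublished manuscript*

The MM bridge regression (MM-BR) estimator adds an $L_\gamma$ penalty to a bounded loss, standardized by the scale of an unpenalized initial fit. Arslan (2015) studied its consistency and sparsity for a fixed number $p$ of variables, and suggested reaching $p>n$ by screening the variables first. We determine how large $p$ can be for the global minimizer with bisquare loss, an initial S-estimator and $0<\gamma\le1$. We assume independent standard normal predictors, a fixed nonzero sparse signal, and errors with finite variance and a symmetric unimodal Lipschitz density.

Without screening, the limit is $p=n/2-(1+2\gamma+o(1))\,n/\log_2n$. If the scale is corrected for degrees of freedom and $n-p=n^{b+o(1)}$ with $b>0$, the limit is $b=2\gamma/(1+2\gamma)$. If $\log p=n^{\xi+o(1)}$ with $0<\xi<1$, and componentwise screening retains $d=n^{\zeta+o(1)}=o(n)$ variables with $\zeta>0$, the limit is
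$$(2\gamma-1)\zeta=(1+\gamma)(1-\xi).$$
Thus, for $d=\lfloor n/\log n\rfloor$, the screened MM-LASSO stops at $\xi=1/2$, and all $\xi<1$ are attainable exactly when $\gamma\le1/2$. Strictly inside each limit, an explicit penalty parameter gives consistent estimation and selection. Strictly beyond it, no penalty parameter gives both, even if it depends on the data.

*Keywords*: Bridge regression, Lower bound, MM estimator, S-estimator of scale, Sure independence screening, Variable selection.

## 1 Introduction

Let the observations follow the linear model
$$y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
or $Y=X\beta_0+\varepsilon$, where $\beta_0\in R^p$ has few nonzero entries. Write $r_i(\beta)=y_i-\mathbf x_i^T\beta$. The MM-BR estimator of Arslan (2015) minimizes
$$L_n(\beta)=\hat\sigma^2\sum_{i=1}^n\rho_1\!\left(\frac{r_i(\beta)}{\hat\sigma}\right)+\lambda_n\sum_{j=1}^p|\beta_j|^\gamma ,\tag{2}$$
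where $\rho_1$ is bounded and $\hat\sigma$ is the residual scale of an initial high breakdown fit. It joins the MM method of Yohai (1987) to the bridge penalty of Frank and Friedman (1993). The case $\gamma=1$ is the MM-LASSO.

For fixed $p$, the asymptotic theory is due to Arslan (2015) and Smucler and Yohai (2017), following the least squares theory of Knight and Fu (2000). Huang et al. (2008) treated least squares bridge estimators in growing dimension. Smucler (2016) proved consistency of unpenalized S- and MM-estimators when $p/n\to0$. Loh (2017) studied local solutions of penalized robust criteria when $p>n$. In these results for robust losses, the scale is fixed or has a positive limit.

The scale of an unpenalized fit need not behave so well. Maronna and Yohai (2010) observed that it is too small when $p/n$ is large, and proposed corrections. Fan et al. (2012) showed that the least squares variance estimate is biased downward after screening, and bounded its relative bias by $O_p(d\log p/n)$ when $d$ variables are retained. These papers do not determine when the bias becomes too large to be offset by the choice of $\lambda_n$ in (2).

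Arslan (2015, Section 5) presents MM-BR as a method for $n>p$ and expects the results to extend to $p>n$. The proposed route, left for later study, is to reduce the dimension as in Fan and Lv (2008) or Li et al. (2011), and then apply MM-BR. Our purpose is to find how far consistency and sparsity extend, both directly and after componentwise screening in the manner of Fan and Lv. We prove lower bounds that hold for all values of $\lambda_n$ at once, together with matching upper bounds. The model has independent predictors and no contamination, so neither collinearity nor outliers cause the failures.

Section 2 treats $p<n$, and Section 3 treats the screened estimator. Section 4 summarizes the limits and their scope. All proofs are in the Appendix.

## 2 MM-BR Estimation without Screening

### 2.1 The Estimator and the Assumptions

We use the bisquare function $\rho(u)=1-(1-u^2)_+^3$, with $\rho_0(u)=\rho(u/c_0)$ and $\rho_1(u)=\rho(u/c_1)$ for fixed $0<c_0\le c_1$. Arslan (2015) allows any high breakdown initial estimator. We take the usual one, the S-estimator of Rousseeuw and Yohai (1984), whose scale is
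$$\hat\sigma_S=\inf\Big\{t>0:\ \sum_{i=1}^n\rho_0\big(r_i(\beta)/t\big)\le q\ \text{ for some }\beta\Big\}.\tag{3}$$

The choice $q=n/2$ corresponds to Arslan's equation (5), and we call it the *standard scale*. It is zero when $p\ge n/2$, because half of the observations can then be fitted exactly. We therefore also treat $q=(n-p)/2$, the *corrected scale* (see Maronna and Yohai, 2010).

The dimension $p$ depends on $n$. The following assumptions hold throughout.

A1: The $\mathbf x_i$ are iid $N_p(\mathbf 0,I)$ and independent of the errors.

A2: The errors are iid with finite variance. Their density $f$ is even, Lipschitz, and nonincreasing on $[0,\infty)$.

A3: $\beta_0=(\beta_{01}^T,\mathbf 0^T)^T$, where $\beta_{01}\in R^{p_0}$ is fixed, has no zero entry, and $p_0\ge1$. The exponent $\gamma\in(0,1]$ is fixed.

An MM-BR estimate is a global minimizer of (2) over $R^p$. The norm $\|\cdot\|$ is Euclidean, and "with high probability" means with probability tending to one.

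We say that MM-BR **succeeds** if the following holds for every sufficiently small fixed $\delta>0$, with
$$\lambda_n=n^{1-\delta}\hat\sigma^3.\tag{4}$$
For each $\eta>0$, with high probability every minimizer has the support of $\beta_0$ and lies within $\eta$ of $\beta_0$.

We say that MM-BR **fails** if there is a $\delta>0$ for which the following holds with high probability. For all $\lambda_n\ge0$ simultaneously, every minimizer $\hat\beta$ either has more than $n^\delta$ nonzero entries or satisfies $\|\hat\beta-\beta_0\|>\|\beta_0\|/2$.

Failure therefore covers BIC, cross-validation, and even a choice of $\lambda_n$ that uses $\beta_0$.

### 2.2 The Critical Size of the Scale

The first result applies to any scale estimate, however it depends on the data.

**Proposition 1.** *Assume A1–A3 and $p\le n$, and let $\hat\sigma$ be any positive statistic.*

*(i) If $n^{-a}\le\hat\sigma\le C$ with high probability, for constants $C$ and $a<1/(1+2\gamma)$, then MM-BR succeeds.*

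*(ii) If $p\ge n/3$ and $\hat\sigma\le n^{-a}$ with high probability, for some $a>1/(1+2\gamma)$, then MM-BR fails.*

To see where the exponent comes from, put $\mu=\lambda_n/\hat\sigma^2$. Only about $n\hat\sigma$ residuals of a sparse fit lie where the loss is not constant. Such a fit can beat the zero vector only if $\mu$ is at most of order $n\hat\sigma$. On the other hand, a null variable with a coefficient of size $\hat\sigma$ can lower the sum of losses by about $\sqrt{n\hat\sigma}$, at a price of $\mu\hat\sigma^\gamma$. The two requirements on $\mu$ conflict when $n\hat\sigma^{1+2\gamma}$ is small. Part (i) shows that no other combination of variables causes an obstruction at a smaller exponent.

### 2.3 Dimension Limits

*Collapse of the scale.* To apply Proposition 1 we need the size of $\hat\sigma_S$.

**Proposition 2.** *Assume A1–A3. There are constants $c,C>0$ with the following properties.*

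*(i) For the standard scale, let $\Delta=n/2-p\to\infty$. With high probability,*
$$c\sqrt{\Delta/n}\;2^{-n/\Delta}\le\hat\sigma_S\le C.$$
*If also $\Delta/n\to0$ and $\Delta^2/(n\log n)\to\infty$, then $\hat\sigma_S=2^{-(1+o_p(1))n/\Delta}$.*

*(ii) For the corrected scale, let $m=n-p\to\infty$. With high probability, $cm/n\le\hat\sigma_S\le C$. If $m=n^{b+o(1)}$ with $0<b<2/3$, then $\hat\sigma_S=(m/n)^{1+o_p(1)}$.*

In both asymptotic formulas, $\log(1/\hat\sigma_S)$ is the entropy of the choice of observations to discard, divided by the remaining degrees of freedom. The same principle governs the least singular value over square or nearly square row submatrices of a random matrix (Shmalo, 2026; Yang et al., 2026; Wen et al., 2026). Here we need a version with a response vector and a growing number of surplus rows, which we prove directly.

*Consistency and sparsity.* The two propositions give the limits on $p$.

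**Proposition 3.** *Assume A1–A3 and take $\hat\sigma=\hat\sigma_S$.*

*(i) For the standard scale, let $p<n/2$ and put*
$$A_n=\left(\frac12-\frac pn\right)\log_2n .$$
*MM-BR succeeds if $\liminf A_n>1+2\gamma$, and fails if $\limsup A_n<1+2\gamma$.*

*(ii) For the corrected scale, let $n-p=n^{b+o(1)}$ with $0<b\le1$. MM-BR succeeds if $b>2\gamma/(1+2\gamma)$, and fails if $b<2\gamma/(1+2\gamma)$.*

## 3 MM-BR Estimation after Screening

Now let $p>n$, and let $X_j$ be the $j$th column of $X$. The predictors have unit variance, and we rank them by $|X_j^TY|$, following the componentwise screening of Fan and Lv (2008). We retain the $d$ highest ranked variables and set all other coefficients to zero. Both (3) and (2) are then computed from the retained columns, with $q=n/2$ or $q=(n-d)/2$.

We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Proposition 4.** *Assume A1–A3. Let $\log p=n^{\xi+o(1)}$ with $0<\xi<1$, and let $d=n^{\zeta+o(1)}=o(n)$ with $0<\zeta\le1$.*

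*(i) With high probability all true variables are retained, and the S-scale and every S-estimate $\hat\beta_S$ satisfy*
$$\hat\sigma_S\asymp\min\left\{1,\sqrt{\frac n{d\log p}}\right\},\qquad\|\hat\beta_S\|\le C\hat\sigma_S .\tag{5}$$

*(ii) With $\hat\sigma=\hat\sigma_S$, the screened MM-BR estimator succeeds if $(2\gamma-1)\zeta<(1+\gamma)(1-\xi)$.*

*(iii) With $\hat\sigma=\hat\sigma_S$, it fails if $(2\gamma-1)\zeta>(1+\gamma)(1-\xi)$.*

*(iv) If instead $\hat\sigma$ is any statistic with $\hat\sigma\asymp1$ with high probability, it succeeds for all these values of $\xi$, $\zeta$ and $\gamma$.*

When $d\log p/n\to\infty$, part (i) shows that the initial S-estimate converges to zero rather than to $\beta_0$. The reason is that a weighted sum of the retained null columns nearly reproduces $Y$. This spurious fit determines the scale. In case (iii), it also beats every sparse fit near $\beta_0$ whenever that fit beats the zero vector.

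For the customary choice $d=\lfloor n/\log n\rfloor$, the critical exponent of $\log p$ is
$$\xi^*(\gamma)=\min\left\{1,\frac{2-\gamma}{1+\gamma}\right\}.\tag{6}$$
With normal errors and a fixed signal, no method can recover the support when $\log p/n\to\infty$ (Wainwright, 2009). Thus $\gamma=1/2$ is the largest bridge exponent for which the procedure attains the best possible exponent of $\log p$.

## 4 Conclusions and discussion

Table 1 lists the limits for $\gamma=1/2$ and for the two exponents used by Arslan (2015).

Table 1: Critical values under A1–A3

| $\gamma$ | $A_n$, standard scale | $b$, corrected scale | $\xi$, screening with $d=\lfloor n/\log n\rfloor$ |
|---|---|---|---|
| 0.5 | 2 | 1/2 | 1 |
| 0.7 | 2.4 | 7/12 | 13/17 |
| 1 | 3 | 2/3 | 1/2 |

The limits do not depend on $f$, $\beta_{01}$, $c_0$ or $c_1$. In particular, tuning the loss for a higher fixed efficiency does not move them. By Propositions 1(i) and 4(iv), a scale bounded away from zero and infinity removes all three obstructions. This supports the use of a penalized initial fit, as in Smucler and Yohai (2017), or of sample splitting, as in Fan et al. (2012).

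Our results concern global minimizers, and a local algorithm may behave differently. We have not treated the boundary cases, asymptotic normality, or the rank-based screening of Li et al. (2011).

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We take $n$ large, and write $A\lesssim B$ for $A\le(\log n)^CB$. A vector is $j$-sparse if it has at most $j$ nonzero entries. Put
$$K(u)=(1-u^2)_+^3,\qquad s=c_1\hat\sigma,\qquad\mu=\lambda_n/\hat\sigma^2,$$
$$M(\beta)=\sum_iK(r_i(\beta)/s),\qquad P(\beta)=\sum_j|\beta_j|^\gamma .$$
Minimizing (2) is the same as maximizing $M-\mu P$. We use the elementary inequalities
$$\min(u^2,1)\le\rho(u)\le3u^2,\qquad\|v\|\le\|v\|_1\le P(v)^{1/\gamma}.$$

We also use the following fact (Davidson and Szarek, 2001).

(G) For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$.

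Both settings will be reduced to a design with $d\le n$ columns of the form
$$X=G+Y\kappa^T,\qquad Y=G\beta_0+\varepsilon,\qquad\kappa_1=\dots=\kappa_{p_0}=0.\tag{7}$$
Here $G$ is standard Gaussian, has rows $g_i^T$, and is independent of $\varepsilon$. The vector $\kappa$ may depend on both. Without screening, $\kappa=0$ and $d=p$. Under (7),
$$Y-X\beta=\alpha\varepsilon-Gv,\qquad w=\kappa^T\beta,\quad\alpha=1-w,\quad v=\beta-\alpha\beta_0 .\tag{8}$$
Note that $\kappa^Tv=w$.

**Lemma 1.** *With high probability, the following hold simultaneously for all integers $j\ge1$, all $t>0$ and all $(\alpha,v)\ne0$.*

*(a) Every $i\times j$ submatrix of $G$ has operator norm at most $C\sqrt{(i+j)\log n}$.*

*(b) Let $v$ and the unit vector $u$ be $j$-sparse. Let $r\in\{0,1,2\}$, and let $\phi$ be one of $1_{[-1,1]},K,K',K'',(K')^2$. Then*
$$\Big|\sum_i(g_i^Tu)^r\phi\Big(\frac{\alpha\varepsilon_i-g_i^Tv}t\Big)-nE\Big[(g_1^Tu)^r\phi\Big(\frac{\alpha\varepsilon_1-g_1^Tv}t\Big)\Big]\Big|\lesssim\sqrt{\frac{jnt}{|\alpha|+\|v\|}}+j .$$

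*(c) For arbitrary $v$, let $v^{[j]}$ keep its $j$ largest entries in absolute value, and put $\omega=\sqrt j\,(P(v)/j)^{1/\gamma}$. Then*
$$\#\{i:|\alpha\varepsilon_i-g_i^Tv|\le t\}\lesssim\frac{n(t+\omega)}{|\alpha|+\|v^{[j]}\|}+j .$$

*Proof.* Part (a) follows from (G) and a union bound over at most $n^{i+j}$ submatrices of each size.

For (b), consider the sets
$$\{(g,\varepsilon):\alpha\varepsilon-g^Tv\in I,\ g^Tu\in I'\},$$
where $I,I'$ are intervals and $u,v$ are $j$-sparse. For fixed supports, these are intersections of four halfspaces in dimension at most $2j+1$. The shatter coefficient $\mathcal S$ of the whole class on $2n$ points therefore satisfies $\log\mathcal S\le Cj\log n$.

We apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-2x$, the probability $\pi$ and the empirical frequency $\hat\pi$ of every set in the class satisfy
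$$|\hat\pi-\pi|\le2\sqrt{\max(\pi,\hat\pi)\log(4\mathcal S/x)/n}.$$
Taking $x=n^{-2}$ and a union over $j\le d$ gives $n|\hat\pi-\pi|\lesssim\sqrt{jn\pi}+j$. The density of $\alpha\varepsilon_1-g_1^Tv$ is at most $C/(|\alpha|+\|v\|)$. Hence $\pi\le Ct/(|\alpha|+\|v\|)$ when $I\subset[-t,t]$.

Let $B=C'\sqrt{\log n}$ with $C'$ large. Each $\phi$ is a signed mixture of indicators of subintervals of $[-1,1]$, with bounded total mass. The function $x^r1\{|x|\le B\}$ is a signed mixture of indicators of intervals, with mass $O(B^r)$. This proves (b) with the sum and the expectation restricted to $|g_i^Tu|\le B$.

If $k$ rows have $|g_i^Tu|>B$, then (a) gives $kB^2\le C(k+j)\log n$, and so $k\le j$. By (a) again, these rows contribute $O(j\log n)$ to the sum. The omitted part of the expectation is $O(1)$. This proves (b).

For (c), we use the sorted blocks of Candès et al. (2006). Divide $v$, in decreasing order of absolute values, into blocks $u_1=v^{[j]},u_2,\dots$ of size $j$. For $l\ge2$ we have $\|u_l\|\le\sqrt j\,(P(u_{l-1})/j)^{1/\gamma}$, so $\sum_{l\ge2}\|u_l\|\le\omega$. By (a), the restriction of $G(v-v^{[j]})$ to any $j$ rows has norm at most $C\sqrt{j\log n}\,\omega$. Thus fewer than $j$ of its entries exceed $C\sqrt{\log n}\,\omega$ in absolute value. Now apply (b) to $v^{[j]}$, with $r=0$, the indicator function, and width $t+C\sqrt{\log n}\,\omega$. ∎

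The next lemma gives all of the positive results.

**Lemma 2.** *Assume (7), and put $\Lambda=1/(4\|\kappa\|_\infty)\in(0,\infty]$. Suppose that, for constants $\theta,C_0>0$, with high probability*
$$s\le C_0,\qquad\sqrt{ns}\,s^\gamma\ge n^\theta,\qquad\Lambda\ge n^\theta,\tag{9}$$
*and either $s\ge1/C_0$ or*
$$n^{1-\gamma}s\Lambda^\gamma\ge n^\theta,\qquad\Lambda^{1+\gamma}d^{-(\gamma-1/2)_+}\ge n^\theta.\tag{10}$$
*Then MM-BR succeeds.*

*Proof.* We work on these events and on the event of Lemma 1. Fix $0<\delta\le\gamma\theta/10$. By (4), $\mu=n^{1-\delta}s/c_1$. By (9), $ns$ grows at least as a power of $n$. Put
$$N(\alpha,v)=\#\{i:|\alpha\varepsilon_i-g_i^Tv|\le s\},\qquad\tau=\big(2n^{2\delta}/(ns)\big)^{1/\gamma}.$$
Since $(ns)^{1-\gamma/2}s^\gamma\ge n^\theta$, we have $\sqrt{ns}\,\tau\le s$.

Suppose $R\ge1$ and $P(v)\le2Rn^{2\delta}$, and take $j=\lceil nsR\rceil$. Then all entries of $v-v^{[j]}$ are at most $\tau$ in absolute value, and $\omega\le\sqrt j\,\tau\le s\sqrt{2R}$. If $|\alpha|\ge1/2$, Lemma 1(c) gives
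$$N(\alpha,v)\lesssim nsR.\tag{11}$$

*Step 1: every maximizer has $P(\beta)\le n^{2\delta}$.* Let $P(\beta)=Rn^{2\delta}$ with $R\ge1$, and define $w,\alpha,v$ by (8). Since $|\alpha|^\gamma\le1+\Lambda^{-\gamma}P(\beta)$, we have $P(v)\le2P(\beta)$. We claim that (11) holds whatever the value of $\alpha$.

This has been shown for $|w|\le1/2$, and it is trivial if $s\ge1/C_0$. So assume $|w|>1/2$ and (10). Then $\|v\|_1\ge2\Lambda$, and the first inequality in (10) gives $n\tau\le\Lambda$. Consequently,
$$\|v^{[j]}\|_1\ge\Lambda,\qquad\|v^{[j]}\|\ge\Lambda/\sqrt j,\qquad n\omega/\|v^{[j]}\|\le j .$$

For every $z\in R^d$,
$$\|z\|_1^{1+\gamma}\le d^{(\gamma-1/2)_+}P(z)\|z\| .$$
This is Hölder's inequality applied to $|z_i|=(|z_i|^\gamma)^{1/(1+\gamma)}(z_i^2)^{1/(2+2\gamma)}$. For $\gamma\le1/2$ the two exponents sum to at least one, so no power of $d$ is needed. Taking $z=v^{[j]}$ and using the second inequality in (10), we get $\|v^{[j]}\|\ge n^\theta/P(v)\ge1/R$. Lemma 1(c) now proves the claim.

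It follows that $M(\beta)\lesssim nsR$, whereas $\mu P(\beta)=n^\delta nsR/c_1$. The objective is therefore negative at $\beta$. It is nonnegative at zero, so $\beta$ is not a maximizer.

*Step 2: null coefficients vanish.* Let $P(\beta)\le n^{2\delta}$. Write $\beta=\beta'+\beta''$, where $\beta'$ keeps the first $p_0$ coordinates, and suppose $P''=P(\beta'')>0$. Then $|w|\le n^{-\theta}(P'')^{1/\gamma}=o(1)$. Define
$$F(z)=\sum_iK\big((\varepsilon_i-g_i^Tz)/s\big),\qquad\bar F(z)=ns\,h(s,\|z\|),$$
where, for a standard normal $Z$,
$$h(s,t)=\int K(x)\,Ef(sx+tZ)\,dx .$$
For fixed $s$ and $z$, $\bar F(z)$ is the expectation of $F(z)$. The function $h$ is Lipschitz in $t$, uniformly in $s$. It is nonincreasing in $t\ge0$, because a convolution of even unimodal functions is even and unimodal.

We have $M(\beta')=F(\beta'-\beta_0)$. Dividing all residuals of $\beta$ by $\alpha$ changes each term of $M(\beta)$ by at most $C|w|$. It affects at most $N(\alpha,v)+N(1,v/\alpha)$ terms. By (11),
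$$|M(\beta)-F(\beta/\alpha-\beta_0)|\lesssim ns|w|.\tag{12}$$

We pass from $\beta'-\beta_0$ to $\beta/\alpha-\beta_0$ along line segments. The first increment is $u_0=(1/\alpha-1)\beta'$, and we put $j_0=1$. The later increments $u_1,u_2,\dots$ are the sorted blocks of $\beta''/\alpha$, of sizes $j_l=2^{l-1}$. For $l\ge2$,
$$\sqrt{j_l}\,\|u_l\|^\gamma\le2j_l^{(\gamma-1)/2}P(u_{l-1})\le2P(u_{l-1}).$$
Also $\|u_1\|^\gamma=P(u_1)$ and $\|u_0\|\le2|w|n^{2\delta/\gamma}$. Hence
$$\sum_{l\ge0}\sqrt{j_l}\,\|u_l\|^\gamma\le CP'',\qquad|w|+\|u_0\|\le n^{-\theta/2}P''.\tag{13}$$
Every point $z$ on the path has $P(z)\le2n^{2\delta}$, so $N(1,z)\lesssim ns$.

If $j_l\le ns$, the points of the $l$th segment are $(p_0+2j_l)$-sparse. Apply Lemma 1(b) to $F-\bar F$ and to its derivative along the segment. The increment of $F-\bar F$ is then, in absolute value,
$$\lesssim\sqrt{j_lns}\,\min(1,\|u_l\|/s)\le\sqrt{j_lns}\,(\|u_l\|/s)^\gamma.\tag{14}$$
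The increment of $\bar F$ is at most $Cns\|u_0\|$ for $l=0$. It is nonpositive for $l\ge1$, since these increments do not decrease $\|z\|$.

If $j_l>ns$, then (13) and (9) give $\|u_l\|\le s$. At each point of the segment, the derivative of $F$ involves only $N(1,z)\lesssim ns$ rows. By Cauchy–Schwarz and Lemma 1(a), the increment of $F$ itself is $\lesssim\sqrt{j_lns}\,\|u_l\|/s$. So it also obeys (14).

Summing, and using (12), (13) and (9), we obtain
$$M(\beta)-M(\beta')\lesssim\big(\sqrt{ns}\,s^{-\gamma}+ns\,n^{-\theta/2}\big)P''\lesssim ns\,n^{-\theta/2}P''.$$
Hence $M(\beta)-M(\beta')<\mu P''$, and $\beta'$ is strictly better than $\beta$.

*Step 3: consistency.* A maximizer $\hat\beta$ is now supported on the first $p_0$ coordinates. Comparing it with $\beta_0$ and using Lemma 1(b), we get
$$h(s,0)-h(s,\|\hat\beta-\beta_0\|)\lesssim(ns)^{-1/2}+n^{-\delta}.$$
For fixed $\eta>0$, the function $h(s,0)-h(s,\eta)$ is continuous on $0\le s\le C_0$. It is positive there, because $\int K(x)f(sx+z)\,dx$ has a positive maximum at $z=0$ and vanishes as $|z|\to\infty$. It is therefore bounded away from zero, and $\|\hat\beta-\beta_0\|\le\eta$ for large $n$. By A3, the support is then correct. ∎

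*Proof of Proposition 1.* Part (i) is Lemma 2 with $\kappa=0$.

For (ii), put $\theta=(a(1+2\gamma)-1)/2>0$ and fix $0<\delta<\min(\theta,\gamma/8)$. Since $a>1/3$, we have $ns^3\le1$. We work on the event of Lemma 1 and on the following events, none of which involves $\mu$:

- $\|Y\|\le C\sqrt n$.
- The first $\lfloor n/10\rfloor$ rows of $X$ have least singular value at least $c\sqrt n$.
- For every $n^{3/4}$-sparse $z\in R^n$ and every set $T$ of at most $n^{3/4}$ columns,
$$\sum_{l\notin T}(X_l^Tz)^2\ge p\|z\|^2/4.\tag{15}$$

The last two have high probability by (G). For (15), there are $e^{o(n)}$ choices of $T$ and of the support of $z$, and each fails with probability at most $e^{-cn}$.

Suppose a maximizer $\hat\beta$ is $n^\delta$-sparse and lies within $\|\beta_0\|/2$ of $\beta_0$. Then $P(\hat\beta)\ge c$. Comparison with zero and Lemma 1(b) give
$$\mu\le CM(\hat\beta)\lesssim ns+n^\delta.\tag{16}$$

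First let $ns\le n^{\gamma/4}$. The minimum norm vector that fits the first $\lfloor n/10\rfloor$ observations has norm at most $C$, and hence $P\le Cn^{1-\gamma/2}$. By (16), its objective is at least $n/10-o(n)$. This exceeds $M(\hat\beta)$, a contradiction.

Now let $ns>n^{\gamma/4}$, and put $z_i=K'(r_i(\hat\beta)/s)$. Uniformly over bounded $v$, the density of $\varepsilon_1-g_1^Tv$ is bounded below near zero. Lemma 1(b) therefore gives $\|z\|^2\ge cns$. It also shows that $z$ has $\lesssim ns\le n^{2/3}$ nonzero entries. By (15), there is a column $l$ with $\hat\beta_l=0$ and $|X_l^Tz|\ge c\sqrt{ns}$.

Let $H(t)=M(\hat\beta+ts\,e_l)$, where $e_l$ is the $l$th coordinate vector. Then $|H'(0)|\ge c\sqrt{ns}$, and
$$H''(t)=\sum_ix_{il}^2K''\big(r_i(\hat\beta+ts\,e_l)/s\big).$$
At a fixed coefficient vector and scale, this sum has expectation $O(ns^2)$, because $\int K''=0$ and $f$ is Lipschitz. As $ns^2\le\sqrt{ns}$, Lemma 1(b) gives $\sup_t|H''(t)|\lesssim n^{\delta/2}\sqrt{ns}$.

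For one of the two values $t=\pm n^{-\delta}$, Taylor's formula now gives
$$H(t)-H(0)\ge c\,n^{-\delta}\sqrt{ns}.$$
The penalty increases by at most $\mu s^\gamma\lesssim ns^{1+\gamma}\lesssim n^{-\theta}\sqrt{ns}$. Since $\delta<\theta$, this contradicts maximality. ∎

*Proof of Proposition 2.* The least squares residual sum of squares is $\|\varepsilon\|^2$ times a Beta$((n-p)/2,p/2)$ variable. It is at most $C(n-p)$ with high probability. Since $\rho(u)\le3u^2$, this gives $\hat\sigma_S\le C$ in both cases.

*Lower bounds.* For a set $I$ of observations, let $D_I=\min_v\|\varepsilon_I-X_Iv\|$. If $\hat\sigma_S<t$, then $D_I\le c_0t\sqrt q$ for some $I$ of size $n-\lfloor q\rfloor$. Given $X$, $D_I$ is the norm of the projection of $\varepsilon_I$ onto a subspace of dimension $k=n-\lfloor q\rfloor-p$.

By Rudelson and Vershynin (2015, Theorem 1.1), a $k$-dimensional orthogonal projection of a vector with independent coordinates and densities bounded by $\|f\|_\infty$ has density at most $(C\|f\|_\infty)^k$. Hence
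$$\Pr(\hat\sigma_S<t)\le\binom n{\lfloor q\rfloor}\big(Ct\sqrt{q/k}\big)^k .$$
In case (i), $k\ge\Delta$ and the binomial coefficient is at most $2^n$. In case (ii), $k\ge q$ and it is at most $(en/q)^q$. The lower bounds follow. The same inequality shows that $\hat\sigma_S>0$ almost surely whenever $k\ge1$.

*A second moment identity.* For $|r|<1$, let $\ell_r(z,\cdot)$ be the density of $N(rz,1-r^2)$ relative to $N(0,1)$. This is Mehler's kernel, and
$$\ell_r(z,z)=(1-r^2)^{-1/2}\exp\{z^2r/(1+r)\}.$$
Let $r=\sqrt{1-\eta^2}$ with $0<\eta<1$, and let $u,u'$ be unit vectors with $t=u^Tu'$. For a standard normal vector $x$, the semigroup property of the kernel gives
$$E\big[\ell_r(z,x^Tu)\,\ell_r(z,x^Tu')\big]=\ell_{r^2t}(z,z)\le e^{z^2/2}\max(1-t^2,\eta^2)^{-1/2}.\tag{17}$$

*Upper bound in (i).* We combine a second moment bound with concentration, a device due to Frieze (1990). Condition on $\varepsilon$, with $\|\varepsilon\|^2\le Cn$. Fix a small $\delta>0$ and put
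$$\nu=\Delta/n,\qquad z=\nu^2\varepsilon,\qquad n_1=\lceil n/2+3\delta\Delta\rceil,\qquad\eta=2^{-(1-\delta)n/(n_1-p+3)}.$$

Define a second law $Q$ for $X$. Choose a uniform set $I$ of size $n_1$ and a uniform unit vector $u\in R^p$. For $i\in I$, give $\mathbf x_i^Tu$ the law $N(rz_i,\eta^2)$. Leave all other components independent and standard normal. Let $\mathcal L$ be the density of $Q$ relative to the original law.

For two independent choices $(I,u)$ and $(I',u')$, put $J=|I\cap I'|$ and $t=u^Tu'$. The density of $t$ is at most $\sqrt p\,(1-t^2)^{(p-3)/2}$. By (17),
$$E\mathcal L^2\le2\sqrt p\,e^{\|z\|^2/2}\,E\,\eta^{-(J-p+3)_+}.$$
Since $n_1-p=o(n)$,
$$\Pr(J>p-3)\le\binom n{n_1}^{-1}\Big(\sum_{i\le n_1-p+3}\binom ni\Big)^2=2^{-n+o(n)}.$$
The choice of $\eta$ and the assumptions on $\Delta$ therefore give
$$E\mathcal L^2\le4\sqrt n\,e^{\|z\|^2/2}=\exp\{o(\Delta^2/n)\}.$$

Let $T(X)$ be the largest size of a set $I$ with $D_I^2\le4n\eta^2\nu^{-4}$. Taking $v=u/(r\nu^2)$ and using Markov's inequality shows that $Q(T\ge n_1)\ge1/2$. By Cauchy–Schwarz,
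$$\Pr(T\ge n_1)\ge\exp\{-o(\Delta^2/n)\}.$$

Changing one row changes $T$ by at most one. So each tail of $T-ET$ beyond $x$ has probability at most $e^{-2x^2/n}$ (McDiarmid, 1989). It follows that $ET\ge n_1-o(\Delta)$, and then that $T\ge n/2+2\delta\Delta$ with high probability. On that event, some $\beta$ satisfies, for all $t>0$,
$$\sum_i\rho_0(r_i(\beta)/t)\le n/2-2\delta\Delta+Cn\eta^2\nu^{-4}t^{-2}.$$
Thus $\hat\sigma_S\le C\eta\nu^{-5/2}$. Since $\log(1/\nu)=o(1/\nu)$ and $\delta$ is arbitrary, (i) follows.

*Upper bound in (ii).* Fix a small $\delta>0$ and put
$$\nu=m/n,\qquad k=\lfloor(1/2-\delta)m\rfloor,\qquad\eta=\nu^{1-6\delta}.$$
The column space of $X$ has the law of the kernel of an $m\times n$ standard Gaussian matrix $A$. We may therefore take the set of residual vectors to be $\{y\in R^n:Ay=A\varepsilon\}$.

Let $\bar\varepsilon=\varepsilon/\|\varepsilon\|$ and $\Pi=I_n-\bar\varepsilon\bar\varepsilon^T$. After conditioning on $\varepsilon$ and $A\bar\varepsilon$, and rotating the rows, we can write
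$$A=\begin{pmatrix}\|A\bar\varepsilon\|\,\bar\varepsilon^T+a^T\Pi\\ B\Pi\end{pmatrix},$$
where $a\in R^n$ and $B\in R^{(m-1)\times n}$ are independent and standard Gaussian. With high probability, $\|\varepsilon\|\le C\sqrt n$, $\|A\bar\varepsilon\|+|a^T\bar\varepsilon|\le3\sqrt m$, and the set
$$U=\{i:|\bar\varepsilon_i|\le2/\sqrt n,\ a_i\ge1\}$$
has at least $n/10$ elements. Condition also on $a$, and assume these events.

Choose $k$ disjoint groups of size $\lfloor n/(10k)\rfloor$ in $U$. Form a random $k$-sparse vector $u$ as follows. Independently in each group, choose one coordinate uniformly and give it a value uniform on $[k^{-1/2},2k^{-1/2}]$. Every such $u$ satisfies
$$1\le\|u\|\le2,\qquad|\bar\varepsilon^Tu|\le4\sqrt\nu,\qquad(Au)_1\ge\sqrt k/2.\tag{18}$$

Put $\bar u=\Pi u/\|\Pi u\|$. Let $Q$ be the law of $B$ obtained by choosing $u$ in this way and giving $B\bar u$ the law $N(0,\eta^2I)$. Let $\mathcal L$ be its density relative to the original law. For an independent copy $u'$ and $t=\bar u^T\bar u'$, (17) gives
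$$E\mathcal L^2\le E\max(1-t^2,\eta^2)^{-m/2}.\tag{19}$$
We show that the right side tends to one.

Let $J$ count the groups in which $u$ and $u'$ choose the same coordinate. Then
$$\Pr(J=j)\le(Cm\nu/j)^j\quad(j\ge1),\qquad|t|\le C(J/m+\nu).$$
Any $2k$-sparse vector $y$ supported on $U$ satisfies $\|\Pi y\|^2\ge\|y\|^2/2$. Therefore
$$1-t^2\ge\tfrac18\min_{x\in R}\|u-xu'\|^2.\tag{20}$$

If $J\le(1-\delta)k$, then (20) gives $1-t^2\ge\delta/8$. The integrand in (19) is then at most $\exp(CJ^2/m+Cm\nu^2)$, and $m\nu^2\to0$ because $b<2/3$. Choose $c>0$ so small that $j_*=\sqrt m\,n^{-c}$ satisfies $j_*\to\infty$ and $m\nu\le j_*n^{-c}$. The values $J\le j_*$ contribute at most $1+o(1)$. The values $j_*<J\le(1-\delta)k$ contribute at most $\sum_{j>j_*}(Cn^{-c})^j=o(1)$.

The event $J>(1-\delta)k$ has probability at most $C^m\nu^{(1-\delta)k}$. Given $u'$ and the support of $u$, the nonzero entries of $u$ have joint density at most $k^{k/2}$. By (20), the event $1-t^2\le x^2$ confines them to a cylinder of length $4$ and radius $3x$. Its conditional probability is thus at most $C^mx^{k-1}$. Summing over dyadic $x\ge\eta$, the remaining contribution to (19) is at most
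$$C^m\nu^{(1-\delta)k}\eta^{-(m-k+1)}\le C^m\nu^{\delta m/2}\to0 .$$

Hence $E\mathcal L^2\to1$, and the total variation distance between $Q$ and the original law tends to zero. So, with high probability, some $u$ satisfying (18) has $\|B\Pi u\|\le C\eta\sqrt m$.

Put $v=u\,\|A\varepsilon\|/(Au)_1$. Then $\|Av-A\varepsilon\|\le C\eta\sqrt{mn}$. By (G), the least singular value of $A$ is at least $\sqrt n/2$ with high probability. Some residual vector therefore lies within $C\eta\sqrt m$ of the $k$-sparse vector $v$. Its sum of losses at scale $t$ is at most $k+C\eta^2m/t^2$. This gives $\hat\sigma_S\le C\eta$, and $\delta$ is arbitrary. ∎

*Proof of Proposition 3.* The success statements follow from the bounds in Proposition 2 and from Proposition 1(i), since $2^{-n/\Delta}=n^{-1/A_n}$.

For failure in (i), choose $A$ with $\limsup A_n<A<1+2\gamma$. Deleting null columns can only increase the standard scale. Delete them until $\Delta=(A+o(1))n/\log_2n$. Proposition 2(i) then shows that the original scale is at most $n^{-1/A+o_p(1)}$, and Proposition 1(ii) applies.

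For failure in (ii), note that $b<2\gamma/(1+2\gamma)\le2/3$. Thus $\hat\sigma_S=n^{-(1-b)+o_p(1)}$ with $1-b>1/(1+2\gamma)$, and Proposition 1(ii) applies again. ∎

*Proof of Proposition 4.* (i) For $j>p_0$, write $X_j=X_j^\perp+Z_jY/\|Y\|$, where $X_j^\perp$ is orthogonal to $Y$. Given the true columns and $\varepsilon$, the $Z_j$ are iid standard normal and independent of the $X_j^\perp$.

With high probability, the $d$ largest values of $|Z_j|$ lie between $\sqrt{\log p}$ and $2\sqrt{\log p}$. For a true variable, the law of large numbers gives $|X_j^TY|/\|Y\|\ge c\sqrt n$. Hence all true variables are retained.

For each retained null column put $G_j=X_j^\perp+Z_j'Y/\|Y\|$, with new independent standard normal $Z_j'$. For each true column put $G_j=X_j$. The screening decision does not involve the $X_j^\perp$, so $G$ is standard Gaussian and independent of $\varepsilon$. (To define $G$ on the whole sample space, always use the $d-p_0$ null columns with the largest $|Z_j|$.)

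The retained design thus has the form (7), with $\kappa_j=(Z_j-Z_j')/\|Y\|$ on the null columns. With high probability $|\kappa_j|\asymp\sqrt{\log p/n}$ for all of these columns, so that
$$\Lambda\asymp\sqrt{n/\log p},\qquad\|\kappa\|\asymp\sqrt d/\Lambda.\tag{21}$$

The choice $\beta=\beta_0$ shows that $\hat\sigma_S\le C$. The choice $\beta=\kappa/\|\kappa\|^2$ has $\alpha=0$. By (G), its residual vector has norm at most $3\sqrt n/\|\kappa\|$. Thus $\hat\sigma_S\le C/\|\kappa\|$ as well.

For the reverse bound, choose $c$ so that every slab
$$\{(g,\varepsilon):|\alpha\varepsilon-g^Tv|\le c(|\alpha|+\|v\|)\},\qquad(\alpha,v)\neq0,$$
has probability at most $1/4$. These sets have Vapnik–Chervonenkis dimension $O(d)$. Their empirical frequencies are therefore uniformly within $O_p(\sqrt{d/n})=o_p(1)$ of their probabilities (Boucheron et al., 2005, Section 3). With high probability, each contains fewer than $n/2$ observations.

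If $\sum_i\rho_0(r_i(\beta)/t)\le q$, then at least $n/2$ residuals are smaller than $c_0t$ in absolute value. It follows that
$$Ct\ge|\alpha|+\|v\|\ge|1-w|+|w|/\|\kappa\|\ge\min(1,1/\|\kappa\|).$$
The first inequality also gives $\|\beta\|\le Ct$. So the infimum in (3) is attained, and (5) holds.

(ii) By (21), the hypothesis says that $\Lambda^{1+\gamma}d^{1/2-\gamma}$ grows at least as a positive power of $n$. So does $\Lambda$. Since $s\asymp\min(1,\Lambda/\sqrt d)$ and $d\le n$,
$$ns^{1+2\gamma}\ge c\min\big(n,\ \Lambda^{1+2\gamma}d^{1/2-\gamma}\big),\qquad n^{1-\gamma}s\Lambda^\gamma\ge c\min\big(\Lambda^\gamma,\ \Lambda^{1+\gamma}d^{1/2-\gamma}\big).$$
Hence (9) and (10) hold for some $\theta>0$, and Lemma 2 applies.

(iii) The hypothesis implies $\zeta>1-\xi$. So $s\asymp\Lambda/\sqrt d$ decreases as a power of $n$, while $ns\ge\sqrt n$. Moreover, for some $\theta>0$,
$$d^{1-\gamma/2}s^{1+\gamma}\asymp\Lambda^{1+\gamma}d^{1/2-\gamma}\le n^{-\theta}.\tag{22}$$

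Fix $0<\delta<(1-\xi)/2$. Suppose that a maximizer $\hat\beta$ is $n^\delta$-sparse and lies within $\|\beta_0\|/2$ of $\beta_0$. Then $|w|\le Cn^{\delta/2}/\Lambda\le1/2$. Lemma 1(b) and comparison with zero give
$$\mu\le CM(\hat\beta)\lesssim ns .$$
In particular, $M(\hat\beta)=o(n)$.

Since $\rho_1\le\rho_0$, we have $M(\hat\beta_S)\ge n/2$. By (5), $P(\hat\beta_S)\le Cd^{1-\gamma/2}s^\gamma$. So (22) gives $\mu P(\hat\beta_S)=o(n)$, and the objective at $\hat\beta_S$ is at least $n/2-o(n)$. This contradicts the maximality of $\hat\beta$. The events used do not involve $\mu$, so the conclusion holds for all $\lambda_n$ simultaneously.

(iv) When $s\asymp1$, (21) gives (9), and Lemma 2 applies without (10). ∎
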